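# Beyond the $1/N$ Rate of ADMM: Matrix–Vector Complexity of Empirical Risk Minimization in Every Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated stochastic ADMM reduces the smooth part of the error at an accelerated rate. The part caused by the constraint matrix $A$ still decays like $1/N$ in the number $N$ of products with $A$ and $A^T$. We determine the right rate for this part. For every norm in which the regularizer is Lipschitz, and every convex monotone bound on $AA^T$, we give a method whose coupling error is $O(D\mathcal R_N/N^{3/2})$. Here $D$ bounds the solution and $\mathcal R_N$ is a martingale complexity of the norm. The method keeps the gradient complexity of accelerated variance reduction. For regularizers that average many blocks and for large $N$, no deterministic method beats this rate by more than an absolute constant. For randomized methods, Gaussian complexity plays the same role, up to the square root of a logarithm. The two rates can differ by a power of the block dimension.

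---

Many learning problems combine a data-fitting term with a penalty on a linear image of the parameters. The Alternating Direction Method of Multipliers (ADMM) treats them in the form
$$
\min_{x,y}\ \frac1n\sum_{i=1}^n f_i(x)+g_0(y)\quad\text{subject to}\quad Ax+By=c. \tag{1}
$$
For example, the graph-guided fused lasso has $y=Ax$ and a sum of absolute values for $g_0$. The group lasso has a sum of Euclidean norms, and multiclass SVM has a sum of maxima.

Zhang et al. [1] combined momentum and variance reduction for (1). Their error bound contains a smooth term, which decays quadratically, and a coupling term, which is inversely proportional to the number of multiplications by $A$. They regard the coupling term as small. It dominates at high accuracy, however, so it decides the eventual speed of the method.

This term is often called unimprovable because of lower bounds for Euclidean geometry with bounded spectral norm [2, 3]. Yet the rate $N^{-3/2}$ was recently reached for matrix games on the simplex [4]. We ask what the rate is for an arbitrary regularizer, and we obtain three results.

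- **An algorithm for every norm** (Theorem 1). For any $T\le N$, it uses $O(N)$ products and $O(n\log 2n+\sqrt n\,T)$ component gradients, and its expected error is
$$O\Big(\frac{LD^2}{T^2}+\frac{D\,\mathcal R_N}{N^{3/2}}\Big).$$
- **The deterministic rate** (Theorem 2). For averages of many blocks and large $N$, the optimal error is $\Theta(D\mathcal R/N^{3/2})$, where $\mathcal R=\sup_N\mathcal R_N$. The hidden constants depend on neither the norm nor the class of matrices.
- **The randomized rate** (Theorem 3). For randomized methods, $\mathcal R$ is replaced by a Gaussian complexity, up to a factor $\sqrt{\log 2p}$ for blocks of dimension $p$.

These results count oracle calls. They make no claim about arithmetic cost.

## I. Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Let $\|\cdot\|_E$ be any norm on $\mathbb R^p$, with dual unit ball $Y$. The vector $\xi$ is standard Gaussian. In estimates, $c$ and $C$ are positive absolute constants. We study
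$$
\min_{x\in\mathbb R^d}F(x)=f(x)+h(x)+g(Ax),\qquad f=\frac1n\sum_{i=1}^n f_i, \tag{2}
$$
under the following assumptions.

- Each $f_i$ is convex and $L$-smooth on $\mathbb R^d$, with $L>0$.
- The function $h$ is proper, closed and convex, with $h(0)<\infty$.
- The function $g$ is convex and $1$-Lipschitz for $\|\cdot\|_E$. Its conjugate $g^*$ therefore has domain in $Y$.
- Some minimizer $x^*$ satisfies $\|x^*\|\le D$.

The algorithm knows $g$, $h$, $L$ and $D$. It accesses $f_i$ through gradients, and $A$ through *products* $x\mapsto Ax$ and $\lambda\mapsto A^T\lambda$.

If (1) has a Lagrange multiplier in $Y$, it reduces to (2) with $g(v)=\inf_y\{g_0(y)+\|v+By-c\|_E\}$. Then $F(x)-F(x^*)$ is the objective error plus the norm of the constraint residual, minimized over $y$.

**Definition 1 (Matrix class).** A *class* is a nonempty compact convex set $\mathcal C$ of positive semidefinite $p\times p$ matrices such that $0\preceq S'\preceq S\in\mathcal C$ implies $S'\in\mathcal C$. A matrix $A$ with $p$ rows is *admissible* if $AA^T\in\mathcal C$.

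We assume that $A$ is admissible for a known class. Bounds on $\|A\|_2$, on $\|A\|_F$ and on the row norms all have this form.

**Definition 2 (Complexities).** Let $e_1,\dots,e_N\in\mathbb R^p$ range over adapted sequences on finite filtered probability spaces such that $\sum_t e_te_t^T\in\mathcal C$ on every path. Write $\mathbb E_{t-1}$ for conditional expectation given the past. Define
$$
\mathcal R_N=\sup\ \mathbb E\Big\|\sum_{t=1}^N(e_t-\mathbb E_{t-1}e_t)\Big\|_E,\qquad
\mathcal G_N=\max_{A\in\mathbb R^{p\times N}\ \text{admissible}}\mathbb E\|A\xi\|_E .
$$
Let $\mathcal R_N^0$ be the first supremum restricted to sequences with $\mathbb E_{t-1}e_t=0$. Put $\mathcal R=\sup_N\mathcal R_N$ and $\mathcal G=\sup_N\mathcal G_N=\mathcal G_p$.

All three sequences are nondecreasing. They are bounded, because the centered sum has Euclidean second moment at most $\max_{S\in\mathcal C}\operatorname{tr}S$.

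An *$M$-block problem* is an instance of (2) with
$$g(Ax)=\frac1M\sum_{j=1}^M g_j(A_jx),$$
where each $g_j$ is convex and $1$-Lipschitz for $\|\cdot\|_E$ and each $A_j$ is admissible. It fits the definitions above on $\mathbb R^{Mp}$. The norm is $\frac1M\sum_j\|y_j\|_E$, and the class constrains the diagonal blocks of $AA^T$. By linearity of expectation, its complexity $\mathcal R_N$ is at most the average of the block complexities. This remains true when the blocks have different classes.

We use three published facts.

- **(F1)** [5, Cor. 3.3]. For a fixed symmetric $H$ and a random symmetric $X$, $\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}e^{H+\log\mathbb Ee^X}$. Consequently, if symmetric $q\times q$ matrices satisfy $\mathbb E_{t-1}e^{X_t}\preceq I+B_t$, with $X_t$ adapted and $B_t$ predictable, then $\mathbb E\operatorname{tr}\exp\sum_t(X_t-B_t)\le q$.
- **(F2)** Talagrand's comparison inequality [6, Sec. 8.6]. If $\mathbb Ee^{\langle a,Z\rangle}\le e^{K\|a\|^2}$ for all $a$, then $\mathbb E\|Z\|_E\le C\sqrt K\,\mathbb E\|\xi\|_E$.
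- **(F3)** [7]. For $k\ge r$, the singular values of a $k\times r$ standard Gaussian matrix lie within $\sqrt r+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$.

## II. Related Work

Accelerated linearized ADMM [8] has error $O(LD^2/N^2+\|A\|_2D/N)$ when $g$ is $1$-Lipschitz in the Euclidean norm. The method of [1] extends it to finite sums. The lower bounds of Nemirovsky [2] and of Ouyang and Xu [3] show that $1/N$ is optimal in this geometry. For the smooth part, $\Omega(n+\sqrt{nLD^2/\varepsilon})$ component gradients are necessary in high dimension [9].

The closest work is by Karmarkar, O'Carroll and Sidford. In [10] they learn a low-rank model of $A$ during the optimization, which already gives the exponent $3/2$ for Euclidean problems with bounded Frobenius norm. In [4] they solve $\ell_2$-$\ell_1$ and $\ell_1$-$\ell_1$ games with $\tilde O(\varepsilon^{-2/3})$ products, using local norms of the entropy. Lower bounds for such games are due to Kornowski and Shamir [11] for deterministic methods and to Wu and Fang [12] for randomized methods. We keep the primal space Euclidean, so we do not cover $\ell_1$-$\ell_1$ games. On the dual side we allow every norm and every class.

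Randomized lower bounds for linear systems appear in [13, 14]. Like [13], we use a rotation-invariant matrix whose unexplored part stays random.

Several of our tools come from online learning: the minimax description of regret by martingales [15], prediction with hints [16], and value functions that carry a quadratic variation [17]. The relaxed proximal step follows [18]. The outer loop uses the three-point coupling and variance bound of [1, 19], inner acceleration as in [20], and weights similar to those of [21]. The new ingredients are the reduction from products to regret and the converse construction from an arbitrary martingale.

## III. The Subspace Multiplier Algorithm

Fix an integer $N$ and a target $\varepsilon>0$. Put
$$\delta=D/\sqrt N,\qquad \beta=\varepsilon/D^2 .$$

The multipliers are produced by a *forecaster*. For $\theta\in\mathbb R^p$ and $\sigma\ge0$, let
$$\Psi(\theta,\sigma)=\sup_{\lambda\in\operatorname{dom}g^*}\{\langle\lambda,\theta\rangle-\sigma g^*(\lambda)\}.$$
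This function is finite, sublinear and $1$-Lipschitz in $\theta$. It equals $\sigma g(\theta/\sigma)$ when $\sigma>0$. For $S\in\mathcal C$, define
$$
\Phi_k(\theta,\sigma,S)=\sup\ \mathbb E\,\Psi\Big(\theta+\delta\sum_{t=1}^k(e_t-\mathbb E_{t-1}e_t),\ \sigma\Big),
$$
where the supremum is over adapted sequences with $S+\sum_te_te_t^T\in\mathcal C$ on every path.

The forecaster starts in the state $(k,\theta,\sigma,S)=(N,0,0,0)$. Given a *hint* $y\in\mathbb R^p$, let $\Lambda(y)$ be the set of $\lambda\in\operatorname{dom}g^*$ such that
$$
\Phi_{k-1}(\theta+y+\delta e,\ \sigma+1,\ S+ee^T)\le\Phi_k(\theta,\sigma,S)+\langle\lambda,y+\delta e\rangle-g^*(\lambda) \tag{3}
$$
for every $e$ with $S+ee^T\in\mathcal C$. For such an $e$ and $0<\alpha\le1$, an *update with* $(y,e,\alpha)$ changes the state to
$$(k-1,\ \theta+\alpha(y+\delta e),\ \sigma+\alpha,\ S+ee^T).$$
A second forecaster, with sets $\Lambda'(y)$, is defined in the same way with $\|\cdot\|_E$ in place of $g$.

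The Subspace Multiplier Method (SMM) stores a subspace $U$ on which $A$ is known. Adding a vector to $U$ costs one product. Initially $U=\{0\}$ and $z=0$. The subspace, the point $z$ and the forecasters persist between calls. The forecasters alone are reset after every $N$ steps.

> **Algorithm 1: $\mathrm{SMM}(\phi,b)$.**
>
> The input is a closed strongly convex $\phi$ with $\operatorname{dom}\phi=\operatorname{dom}h$, and a weight $b>0$. Repeat the following step until the weights $a$ of this call add up to $b$.
>
> 1. Choose $\lambda'\in\Lambda'(0)$ and add $A^T\lambda'$ to $U$. Let $P$ be the orthogonal projector onto the resulting subspace.
> 2. Find $(u,\lambda)$ with $\lambda\in\Lambda(APu)$ and
> $$u=\operatorname*{argmin}_{\|x-z\|\le\delta}\Big\{\phi(x)+\langle\lambda,APx\rangle+\frac{\beta N}2\|x-z\|^2\Big\}.$$
> Choose $\rho\ge\beta N$ such that $\rho(z-u)-PA^T\lambda\in\partial\phi(u)$, with $\rho=\beta N$ unless $\|u-z\|=\delta$.
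> 3. Set $\gamma=(I-P)A^T\lambda$ and $\hat\gamma=\gamma/\|\gamma\|$, with $\hat\gamma=0$ if $\gamma=0$. Set $u'=Pu-\delta\hat\gamma$. Add $u$ and $\gamma$ to $U$.
> 4. Set $a=\min\{\beta/\rho,\ \beta\delta/\|\gamma\|,\ \text{the unused part of }b\}$ and $z\leftarrow z+\frac{a\rho}\beta(u-z)$.
> 5. Update the first forecaster with $(APu,\,-A\hat\gamma,\,Na)$. Update the second with $(0,\,A(u-u')/(2\delta),\,Na)$.
>
> **Return** $\frac1b\sum a\,u$, summed over the steps of this call.

Line 2 uses only the stored matrix $AP$, so a step costs at most five products. All choices are made by fixed deterministic rules.

The role of $u'$ is as follows. The model $AP$ misses the part $\gamma$ of $A^T\lambda$. The missed parts are mutually orthogonal, so they add up like a square root. To pay for them, we show the forecaster a fictitious move $-\delta\hat\gamma$, which lowers its payoff by $\delta\|\gamma\|$. The directions $\hat\gamma$ are orthonormal, so their images form an admissible matrix, and $\mathcal R_N$ bounds the resulting regret. The second forecaster keeps the real and fictitious averages close.

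The outer loop takes an integer $1\le T\le N$ and sets
$$
\varepsilon=\frac{27LD^2}{T^2}+\frac{12D\mathcal R_N}{N^{3/2}}. \tag{4}
$$
Its schedule is
$$W_0=1,\qquad m_s=\Big\lceil\sqrt{\min\{n,W_{s-1}\}}\Big\rceil,\qquad W_s=W_{s-1}+m_s\sqrt{W_{s-1}}.$$
Let $\bar s\ge0$ be the first index with $1+m_1+\dots+m_{\bar s}\ge T$, and put $W=W_{\bar s}$. We abbreviate
$$\mathrm{Move}(v,w,x^-)=\mathrm{SMM}\Big(h+\langle v,\cdot\rangle+\frac{3L}{w}\|\cdot-x^-\|^2,\ \frac wW\Big).$$

> **Algorithm 2: ASVRG-SMM.**
>
> Set $\tilde x_0=\mathrm{Move}(\nabla f(0),1,0)$. For $s=1,\dots,\bar s$:
>
> 1. Put $m=m_s$ and $\tau=1-W_{s-1}/W_s$. Let $x_0$ be the last point returned by Move. Set $x_0^{ag}=\tilde x_{s-1}$ and compute $\nabla f(\tilde x_{s-1})$.
> 2. For $t=1,\dots,m$:
>    - Set $(\alpha_1,\alpha_2,\alpha_3)=\frac1{t+1}(t-1,\ 2\tau,\ 2-2\tau)$ and $w_t=\frac{2t\tau W_s}{m(m+1)}$.
>    - Set $x_t^{md}=\alpha_1x_{t-1}^{ag}+\alpha_2x_{t-1}+\alpha_3\tilde x_{s-1}$.
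>    - Let $v_t$ be the average of $\nabla f_i(x_t^{md})-\nabla f_i(\tilde x_{s-1})+\nabla f(\tilde x_{s-1})$ over $m$ independent uniform indices $i$.
>    - Set $x_t=\mathrm{Move}(v_t,w_t,x_{t-1})$ and $x_t^{ag}=\alpha_1x_{t-1}^{ag}+\alpha_2x_t+\alpha_3\tilde x_{s-1}$.
> 3. Set $\tilde x_s=x_m^{ag}$.
>
> **Output** $\hat x=\tilde x_{\bar s}$.

### Convergence Analysis

We first bound the regret of a forecaster.

**Lemma 1.** *For $k\ge1$, the set $\Lambda(y)$ is nonempty, convex and compact, and $y\mapsto\Lambda(y)$ has a closed graph. Suppose that at most $N$ updates $(y_j,e_j,\alpha_j)$ are made from the initial state, with $\lambda_j\in\Lambda(y_j)$ chosen before the $j$-th update. Then*
$$
\Psi\Big(\sum_j\alpha_j(y_j+\delta e_j),\ \sum_j\alpha_j\Big)\le\delta\mathcal R_N+\sum_j\alpha_j\big[\langle\lambda_j,y_j+\delta e_j\rangle-g^*(\lambda_j)\big]. \tag{5}
$$

*Proof.* Each $\Phi_k$ is convex in $(\theta,\sigma)$ and $1$-Lipschitz in $\theta$, and $\Psi\le\Phi_k\le\Psi+\delta\mathcal R_k$. The function $g^*$ is convex and lower semicontinuous. Hence $\Lambda(y)$ is a closed convex subset of $Y$, and the graph is closed.

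Let $e$ be a finitely supported random vector with mean $\bar e$ and $S+ee^T\in\mathcal C$. Sublinearity of $\Psi$ gives
$$\Phi_{k-1}(\theta+y+\delta e,\sigma+1,S+ee^T)\le\Phi_{k-1}(\theta+\delta(e-\bar e),\sigma,S+ee^T)+g(y+\delta\bar e).$$
The first term on the right has expectation at most $\Phi_k(\theta,\sigma,S)$. To see this, use $e$ as the first increment and continue with nearly optimal sequences. The second term equals $\max_\lambda\mathbb E[\langle\lambda,y+\delta e\rangle-g^*(\lambda)]$.

Thus every finite mixture of the inequalities (3) has a solution $\lambda$. By the minimax theorem, every finite family of them has a common solution. Compactness gives $\Lambda(y)\ne\emptyset$.

We also have $\Phi_{k-1}(\theta,\sigma,S+ee^T)\le\Phi_k(\theta,\sigma,S)$. Combine this with (3), using weights $1-\alpha_j$ and $\alpha_j$. By convexity, the $j$-th update raises $\Phi$ by at most the $j$-th summand in (5). The initial value is at most $\delta\mathcal R_N$, and the final value is at least $\Psi$. ∎

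The next lemma is the core of the analysis. Call a step of Algorithm 1 *short* if $a<1/N$ and the step does not finish its call.

**Lemma 2.** *Suppose that Algorithm 1 is called at most $2N$ times, with total weight at most $1$, and that $\varepsilon\ge12D\mathcal R_N/N^{3/2}$. Then every step is well defined and every call terminates.*

*Consider any nonempty initial sequence of steps, of which $J_0$ are short. Let $\phi_j$ be the function used in step $j$, and let $\mu_j$ be a strong convexity constant for it. Put $\sigma=\sum_ja_j$ and $\bar u=\sigma^{-1}\sum_ja_ju_j$. Then*
$$
\sum_ja_j\Big[\phi_j(u_j)-\phi_j(x^*)+\frac{\mu_j}2\|u_j-x^*\|^2\Big]+\sigma\big[g(A\bar u)-g(Ax^*)\big]\le2\varepsilon-\frac{\varepsilon J_0}{4N}. \tag{6}
$$

*Proof.* **The steps are well defined.** Since $\kappa:=a\rho/\beta\le1$, the point $z$ stays in $U\cap\operatorname{dom}h$. The minimizer $u(\lambda)$ in line 2 is continuous in $\lambda$. By Lemma 1 and Kakutani's theorem, the map $\lambda\mapsto\Lambda(APu(\lambda))$ has a fixed point in $Y$. The center of the ball lies in $\operatorname{dom}\phi$, so the subdifferential sum rule supplies $\rho$. Also $0<Na\le1$.

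Since $Pz=z$, the vector $u-u'=(I-P)(u-z)+\delta\hat\gamma$ has norm at most $2\delta$. Both $\hat\gamma$ and $u-u'$ are orthogonal to the range of $P$, and both belong to $U$ after line 3. Therefore each of the families $\{\hat\gamma_j\}$ and $\{(u_j-u_j')/(2\delta)\}$ consists of orthogonal vectors of norm at most $1$. For both forecasters it follows that $\sum_je_je_j^T\preceq AA^T$, so all updates are allowed.

**The dual part.** Consider the steps between two resets. Inequality (5) for the first forecaster, divided by $N$, reads
$$\Psi\Big(\sum a_jAu_j',\ \sum a_j\Big)\le\frac{\delta\mathcal R_N}N+\sum a_j\big[\langle\lambda_j,Au_j'\rangle-g^*(\lambda_j)\big].$$
Line 1 gives $\langle\lambda_j',A(u_j-u_j')\rangle=0$. Hence (5) for the second forecaster gives
$$\Big\|\sum a_jA(u_j-u_j')\Big\|_E\le\frac{2\delta\mathcal R_N}N .$$
The two errors total $3D\mathcal R_N/N^{3/2}\le\varepsilon/4$.

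At most $N$ steps have $a=1/N$, and at most $2N$ steps finish a call. So there are at most $3N+J_0$ steps, and at most $4+J_0/N$ periods between resets. Sublinearity and the Lipschitz property of $\Psi$ give
$$
\sigma g(A\bar u)\le\varepsilon+\frac{\varepsilon J_0}{4N}+\sum_ja_j\big[\langle\lambda_j,Au_j'\rangle-g^*(\lambda_j)\big]. \tag{7}
$$

**The primal part.** In each step,
$$\langle\lambda,Au'\rangle=\langle PA^T\lambda,u\rangle-\delta\|\gamma\|,\qquad g(Ax^*)\ge\langle PA^T\lambda+\gamma,x^*\rangle-g^*(\lambda).$$
The subgradient in line 2 gives
$$\phi(u)-\phi(x^*)+\frac\mu2\|u-x^*\|^2\le\langle\rho(z-u)-PA^T\lambda,\ u-x^*\rangle .$$
Let $z_j$ be the value of $z$ at the start of step $j$. By these relations and (7), the left side of (6) is at most
$$
\varepsilon+\frac{\varepsilon J_0}{4N}+\sum_ja_j\rho_j\langle z_j-u_j,u_j-x^*\rangle-\delta\sum_ja_j\|\gamma_j\|-\Big\langle\sum_ja_j\gamma_j,x^*\Big\rangle. \tag{8}
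$$
The update of $z$ gives the identity
$$a_j\rho_j\langle z_j-u_j,u_j-x^*\rangle=\frac\beta2\big(\|z_j-x^*\|^2-\|z_{j+1}-x^*\|^2\big)-\beta\Big(\kappa_j-\frac{\kappa_j^2}2\Big)\|u_j-z_j\|^2 .$$
The vectors $\gamma_j$ are orthogonal and $a_j\|\gamma_j\|\le\beta\delta$. Hence
$$-\Big\langle\sum_ja_j\gamma_j,x^*\Big\rangle\le\frac{\beta D^2}2+\frac1{2\beta}\sum_ja_j^2\|\gamma_j\|^2\le\frac\varepsilon2+\frac\delta2\sum_ja_j\|\gamma_j\|.$$
So (8) is at most
$$2\varepsilon+\frac{\varepsilon J_0}{4N}-\frac12\sum_j\big(\beta\kappa_j\|u_j-z_j\|^2+\delta a_j\|\gamma_j\|\big).$$

In a short step, either $a\|\gamma\|=\beta\delta$ or $a=\beta/\rho<1/N$. In the second case $\kappa=1$ and $\|u-z\|=\delta$. In both cases the summand is at least $\beta\delta^2=\varepsilon/N$. This proves (6).

**Termination.** Take $\lambda_0\in\partial g(Ax^*)$. The left side of (6) is at least
$$\sum_ja_j\big[\phi_j(u_j)-\phi_j(x^*)+\langle\lambda_0,A(u_j-x^*)\rangle\big].$$
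The brackets come from finitely many closed strongly convex functions, so this sum is bounded below. Hence (6) bounds $J_0$, and with it the number of steps. ∎

The analysis of the outer loop is standard, and we give it in the Appendix.

**Lemma 3.** *Number all calls of Move by $l=1,\dots,I$, with inputs $v_l,w_l$ and outputs $x_l$, and put $x_0=0$. Then $I\le2T$, $\sum_lw_l=W\ge T^2/9$ and $\hat x=\sum_lw_lx_l/W$. The number of component gradients is $O(n\log2n+\sqrt n\,T)$. Moreover,*
$$\mathbb E[f(\hat x)-f(x^*)]\le\frac1W\,\mathbb E\sum_l\big[w_l\langle v_l,x_l-x^*\rangle+3L\|x_l-x_{l-1}\|^2\big].$$

We can now state the main theorem.

**Theorem 1.** *For every norm, every class and all integers $1\le T\le N$, Algorithm 2 satisfies*
$$\mathbb E[F(\hat x)-F(x^*)]\le\frac{81LD^2}{T^2}+\frac{36D\,\mathcal R_N}{N^{3/2}}.$$
*It uses $O(n\log2n+\sqrt n\,T)$ component gradients and at most $75N$ products in expectation. For $T=1$ it is deterministic.*

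*Proof.* Apply Lemma 2 to all steps, so that $\sigma=1$ and $\bar u=\hat x$. Call $l$ has $\mu=6L/w_l$. Apply Jensen's inequality within each call, and then to $h$ across calls. The terms $\|x_l-x^*\|^2-\|x_{l-1}-x^*\|^2$ telescope, which leaves
$$
\begin{aligned}
&\frac1W\sum_l\big[w_l\langle v_l,x_l-x^*\rangle+3L\|x_l-x_{l-1}\|^2\big]+h(\hat x)-h(x^*)+g(A\hat x)-g(Ax^*)\\
&\qquad\le\frac{3LD^2}W+2\varepsilon-\frac{\varepsilon J_0}{4N}.
\end{aligned}
$$
Lemma 3 and (4) now give
$$\mathbb E[F(\hat x)-F(x^*)]+\frac\varepsilon{4N}\,\mathbb EJ_0\le3\varepsilon .$$
Both terms on the left are nonnegative. This proves the error bound and shows that $\mathbb EJ_0\le12N$. There are at most $3N+J_0$ steps, each with at most five products. For $T=1$ we have $\bar s=0$, so nothing is sampled. ∎

The two terms can be read separately.

- **The smooth term.** Accuracy $\varepsilon$ takes $O(n\log2n+\sqrt{nLD^2/\varepsilon})$ component gradients. This matches [9], apart from the logarithm in the first term.
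- **The coupling term.** Accuracy $\varepsilon$ takes $O(1+\sqrt{LD^2/\varepsilon}+(D\mathcal R/\varepsilon)^{2/3})$ products. If $f$ is known, absorb it into $h$, take $T=1$ and choose $L$ small. This gives a deterministic method with error $O(D\mathcal R_N/N^{3/2})$.

### Discussion on the parameters

The radius $\delta=D/\sqrt N$ balances two effects. If every $\gamma$ has the same length, the missed gradients cost $D\|\gamma\|/\sqrt N$, while the fictitious moves earn $\delta\|\gamma\|$. Line 4 handles unequal lengths. The domain need not be bounded, and any upper bound on $\mathcal R_N$ may be used in (4).

For a general norm, the forecaster need not be efficiently computable. In the Euclidean case with $\|A\|_F\le r$, it can be replaced by the explicit potential
$$\max_\lambda\Big\{\langle\lambda,\theta\rangle-\sigma g^*(\lambda)+\frac{\delta r}2(1-\|\lambda\|^2)\Big\}+\frac\delta{2r}(r^2-\operatorname{tr}S),$$
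where $\lambda$ ranges over the closure of $\operatorname{dom}g^*$. This potential is convex, dominates $\Psi$ and starts at no more than $\delta r$. It is $(\delta r)^{-1}$-smooth in $\theta$, so its maximizer at $(\theta+y,\sigma+1)$ satisfies (3). The multiplier update is then a proximal step on $g^*$, as in ADMM.

## IV. Optimality Results

Fix a block norm, a class and $D$. Let $\mathrm{Det}(N,M)$ be the infimum of the errors that deterministic algorithms can guarantee with $N$ products, over all $M$-block problems with $f=0$ and all dimensions $d$. Define $\mathrm{Rand}(N,M)$ in the same way for randomized algorithms with success probability $2/3$.

We make no linear-span assumption. The hard instances use only $g_j(y)=\|y-b_j\|_E$, with $h$ the indicator of the ball of radius $D$. The next four lemmas are proved in the Appendix.

**Lemma 4.** *If $M\ge48(N+2)^4$, then $\mathrm{Det}(N,M)\ge D\mathcal R_N^0/(16(N+2)^{3/2})$.*

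**Lemma 5.** *For every $N$, $\mathcal R_{N^2}^0\ge\mathcal R_N/6$.*

**Lemma 6.** *If $M\ge48(N+2)^2$, then $\mathrm{Rand}(N,M)\ge D\mathcal G_N/(400(N+2)^{3/2})$.*

**Lemma 7.** *The class $\{S:0\preceq S\preceq\Sigma\}$ satisfies $\mathcal R\le C\sqrt{\log2p}\ \mathbb E\|\Sigma^{1/2}\xi\|_E$.*

**Theorem 2.** *For every norm and class, every $N\ge75$ and every $M\ge48(N+2)^4$,*
$$c\,\frac{D\mathcal R_N^0}{N^{3/2}}\le\mathrm{Det}(N,M)\le C\,\frac{D\mathcal R_N}{N^{3/2}}.$$
*In particular, once $\mathcal R_{\lfloor\sqrt N\rfloor}\ge\mathcal R/2$,*
$$\mathrm{Det}(N,M)=\Theta\Big(\frac{D\mathcal R}{N^{3/2}}\Big)$$
*with absolute constants.*

*Proof.* Apply Theorem 1 with $\lfloor N/75\rfloor$ in place of $N$, with $T=1$ and with $L$ arbitrarily small. The lower bounds follow from Lemmas 4 and 5. ∎

**Theorem 3.** *For every norm and class, if $M\ge48(N+2)^2$ and $N\ge C(p+\log M)$, then*
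$$c\,\frac{D\mathcal G}{N^{3/2}}\le\mathrm{Rand}(N,M)\le C\sqrt{\log2p}\ \frac{D\mathcal G}{N^{3/2}}.$$
*The upper bound needs no lower bound on $M$ and no knowledge of the class. It holds for each instance with $\frac1M\sum_j\mathbb E\|A_j\xi\|_E$ in place of $\mathcal G$.*

*Proof.* The lower bound is Lemma 6, since $N\ge p$.

For the upper bound, multiply $A$ by $k=O(p+\log M)$ independent Gaussian vectors $\xi_l$, and set
$$\hat\Sigma_j=\frac1k\sum_lA_j\xi_l\xi_l^TA_j^T.$$
By (F3) and a union bound, with probability at least $2/3$ every block satisfies
$$A_jA_j^T\preceq2\hat\Sigma_j\preceq4A_jA_j^T .$$
Give block $j$ the class $\{S:0\preceq S\preceq2\hat\Sigma_j\}$. By Lemma 7, its complexity is then at most $C\sqrt{\log2p}\,\mathbb E\|A_j\xi\|_E$. Run the deterministic method with the remaining products. Stop and return $0$ if it exceeds its budget or meets an inadmissible update. Neither can happen on the event above. ∎

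Table 1 lists the main examples. Its entries are proved in the Appendix.

| Block norm | Assumption on a block | Complexity | Examples |
|---|---|---|---|
| Euclidean | spectral norm at most $1$ | $\mathcal R_N=\mathcal R_N^0=\sqrt{\min\{N,p\}}$ | classical ADMM setting |
| Euclidean | Frobenius norm at most $1$ | $\mathcal R_N=\mathcal R_N^0=1$ | generalized lasso, group lasso, SVM |
| $\ell_\infty^p$ | row norms at most $1$ | $\mathcal R=\Theta(\log2p)$ | multiclass SVM, matrix games |
| spectral norm on symmetric $q\times q$ matrices | $Ax=\sum_kx_kH_k$ with $\sum_kH_k^2\preceq I$ | $\mathcal R=\Theta(\log2q)$ | eigenvalue minimization |

*Table 1: Complexities of common regularizers.*

The first row recovers the rate $1/N$ for $N\le p$. The third row, with one block, solves the primal problem of an $\ell_2$-$\ell_1$ game in $O((\log(2p)/\varepsilon)^{2/3})$ products. The fourth gives the same exponent for minimizing $\lambda_{\max}(H_0+\sum_kx_kH_k)$. For averages of many such blocks, the factors $\log2p$ and $\log2q$ in the error are necessary for deterministic methods.

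The distinction between Theorems 2 and 3 cannot be removed.

**Proposition 1.** *For every $k\ge4$, there are a norm and a class in dimension $p=O(k^5)$ with $\mathcal R\ge k/4$ and $\mathcal G=O(\sqrt k)$. For large $N$ and $M=48(N+2)^4$, they satisfy*
$$\frac{\mathrm{Det}(N,M)}{\mathrm{Rand}(N,M)}\ge c\sqrt{\frac k{\log k}}.$$

## V. Conclusion

For regularizers made of many blocks, the best possible coupling term eventually decays like $N^{-3/2}$, whatever the block norm. Its constant is a martingale complexity for deterministic methods and, up to $\sqrt{\log2p}$, a Gaussian complexity for randomized methods. The rate is compatible with accelerated variance reduction.

Three gaps remain. The bounds of Theorem 2 can differ for small $N$. We do not know whether the factor $\sqrt{\log2p}$ in Theorem 3 is needed. We have also not removed the term $\sqrt{LD^2/\varepsilon}$ from the product count while keeping the same gradient count.

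## VI. Appendix

### Proof of Lemma 3

Fix an epoch and write $\tilde x=\tilde x_{s-1}$. Let $\ell$ be the linearization of $f$ at $x_t^{md}$. Put $\zeta=v_t-\nabla f(x_t^{md})$ and $\Delta=x_t-x_{t-1}$. Convexity and smoothness give
$$\|\nabla f_i(x)-\nabla f_i(y)\|^2\le2L\big[f_i(y)-f_i(x)-\langle\nabla f_i(x),y-x\rangle\big].$$
Hence, conditionally on the past, $\mathbb E\zeta=0$ and $\mathbb E\|\zeta\|^2\le\frac{2L}m[f(\tilde x)-\ell(\tilde x)]$.

Since $x_t^{ag}-x_t^{md}=\alpha_2\Delta$, we have
$$
\begin{aligned}
f(x_t^{ag})&\le\alpha_1f(x_{t-1}^{ag})+\alpha_2\ell(x_t)+\alpha_3\ell(\tilde x)+\frac{L\alpha_2^2}2\|\Delta\|^2,\\
\ell(x_t)&\le f(x^*)+\langle v_t,x_t-x^*\rangle-\langle\zeta,x_{t-1}-x^*\rangle-\langle\zeta,\Delta\rangle,\\
-\alpha_2\langle\zeta,\Delta\rangle&\le\frac{m\alpha_3}{2L}\|\zeta\|^2+\frac{L\alpha_2^2}{2m\alpha_3}\|\Delta\|^2 .
\end{aligned}
$$
Combining these and taking expectations gives
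$$\mathbb Ef(x_t^{ag})\le\mathbb E\Big[\alpha_1f(x_{t-1}^{ag})+\alpha_3f(\tilde x)+\alpha_2\big(f(x^*)+\langle v_t,x_t-x^*\rangle\big)+\frac{L\alpha_2^2}2\Big(1+\frac1{m\alpha_3}\Big)\|\Delta\|^2\Big].$$

Multiply by $Q_t=W_s\frac{t(t+1)}{m(m+1)}$. Then $Q_t\alpha_1=Q_{t-1}$, $Q_t\alpha_2=w_t$ and $\sum_tQ_t\alpha_3=W_{s-1}$. Since $\tau W_s=m\sqrt{W_{s-1}}$, we also have $Q_t\alpha_2^2\le4$ and $Q_t\alpha_2^2/(m\alpha_3)\le2$. Summing over $t$ gives
$$W_s\,\mathbb E[f(\tilde x_s)-f(x^*)]\le W_{s-1}\,\mathbb E[f(\tilde x_{s-1})-f(x^*)]+\mathbb E\sum_t\big[w_t\langle v_t,x_t-x^*\rangle+3L\|\Delta\|^2\big].$$
For the first call, smoothness gives $f(\tilde x_0)-f(x^*)\le\langle\nabla f(0),\tilde x_0-x^*\rangle+3L\|\tilde x_0\|^2$. Summing over the epochs proves the inequality. The same identities give $W_s\tilde x_s=W_{s-1}\tilde x_{s-1}+\sum_tw_tx_t$, which proves the formula for $\hat x$.

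Put $T_s=1+m_1+\dots+m_s$. Since $m_s\le2\sqrt{W_{s-1}}$,
$$m_s/3\le\sqrt{W_s}-\sqrt{W_{s-1}}\le m_s/2 .$$
Thus $T_s/3\le\sqrt{W_s}\le T_s$ and $m_s\le T_{s-1}$. It follows that $W\ge T^2/9$ and $I=T_{\bar s}\le2T$.

Each epoch costs $O(n)$ gradients. While $W_{s-1}<n$, the weight at least doubles in each epoch. Every later epoch makes at least $\sqrt n$ calls. This gives the gradient count. ∎

### Proof of Lemma 4

Put $K=N+2$ and assume $\mathcal R_N^0>0$.

**Step 1: equal margins.** Choose martingale differences $e_1,\dots,e_N$ as in Definition 2 with $B:=\mathbb E\|\sum_te_t\|_E\ge\mathcal R_N^0/2$. Choose a random $y\in Y$ with $\langle y,\sum_te_t\rangle=\|\sum_te_t\|_E$. Put $B_t=\mathbb E\langle y,e_t\rangle$ and $\eta=B/(N+K)$. Then
$$\sum_t\big\lfloor\max\{B_t,0\}/\eta\big\rfloor\ge B/\eta-N=K.$$
We can therefore divide the slots $1,\dots,K$ into consecutive groups, in the order of $t$, so that group $t$ has at most $\max\{B_t,0\}/\eta$ slots.

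Independently for each $t$, and independently of the martingale, select at most one slot of group $t$, each with probability $\eta/B_t$. Put $X_s=e_t$ in the selected slot and $X_s=0$ in the other slots of the group. Then
$$\sum_sX_sX_s^T\in\mathcal C,\qquad\mathbb E\langle y,X_s\rangle=\eta\quad\text{for every }s.$$
Given the selections, the nonzero terms come from a fixed subsequence of $(e_t)$. Hence $(X_s)$ is a martingale difference sequence in its own filtration. Replace $y$ by $\mathbb E[y\mid X_1,\dots,X_K]\in Y$.

For a history $\omega=(X_1,\dots,X_s)$, define $q(\omega)\in\mathbb R^K$ by $q_l(\omega)=\mathbb E[\langle y,X_l\rangle\mid\omega]$. Every $e$ with $ee^T\in\mathcal C$ has $\|e\|_E\le\mathcal R_N^0$, as a random sign shows. So $|q_l|\le2B\le4K\eta$.

**Step 2: one path for each block.** We construct $c_1,\dots,c_K\in\mathbb R^{Mp}$ in order. Each $c_s$ will be orthogonal to any list of at most $N$ vectors supplied just before it is chosen. Initially every block is active and has the empty history.

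At stage $s$, assign to each active block a probability vector on the possible extensions of its history. Let its entry of $c_s$ be the resulting mean of $X_s$. Inactive blocks get entry $0$. We impose two conditions:

- $c_s$ is orthogonal to the supplied vectors;
- the sum of $q$ over the active blocks is unchanged when each history is replaced by its mixture of extensions.

The true conditional probabilities satisfy both conditions. The conditions amount to at most $2K$ linear equations on a product of simplices. At an extreme point of the solution set, at most $2K$ of the probability vectors fail to be point masses. Otherwise there would be more than $2K$ independent two-sided perturbations, and some combination of them would preserve all equations.

Use such an extreme point to define $c_s$. Extend the histories of the blocks with point masses, and make the other blocks inactive.

For every block $j$ we have $\sum_sc_s^{(j)}c_s^{(j)T}\in\mathcal C$. For a block that becomes inactive, this follows from the convexity of $\mathcal C$ and from $(\mathbb EX)(\mathbb EX)^T\preceq\mathbb EXX^T$.

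At the end, let $y^{(j)}$ be the value of $y$ on the history of block $j$, or $0$ if the block is inactive. Initially the sum of $q_s$ over all blocks is $M\eta$, and at most $2K^2$ blocks are lost. Therefore
$$
\Big|\frac1M\sum_j\langle y^{(j)},c_s^{(j)}\rangle-\eta\Big|\le\frac{8K^3\eta}M\le\frac\eta{6K}\quad\text{for all }s. \tag{9}
$$

**Step 3: the resisting oracle.** We use the classical chain of [2], with the vectors $c_s$ in place of an orthonormal basis. Take $d=2K$ and $c_{K+1}=0$, and set
$$A=\frac12\sum_{s=1}^K(c_s-c_{s+1})u_s^T,\qquad b=\frac D{2\sqrt K}\,c_1,$$
where $u_1,\dots,u_K$ are orthonormal. Each block $A_j$ is $[c_1^{(j)},\dots,c_K^{(j)}]$ times a contraction, so it is admissible. The point $x^*=DK^{-1/2}\sum_su_s$ has norm $D$ and satisfies $Ax^*=b$. Thus the optimal value is $0$.

Choose $c_1$ before the algorithm starts, and treat its output $\hat x$ as query number $N+1$ to $A$. When query $s$ arrives, make two choices:

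- choose $u_s$ orthogonal to the earlier $u_l$ and to all queries to $A$ so far;
- choose $c_{s+1}$, by Step 2, orthogonal to all queries to $A^T$ so far.

Both lists include the current query when it is of the relevant type. The terms of $A$ with index greater than $s$ then contribute nothing to the answer, so the answers are consistent. Finally, choose $u_K$ by the same rule.

We may assume $\|\hat x\|\le D$. Put $\zeta_0=D/\sqrt K$ and $\zeta_s=\langle u_s,\hat x\rangle$, so that $\zeta_K=0$. Then
$$b-A\hat x=\frac12\sum_{s=1}^K(\zeta_{s-1}-\zeta_s)\,c_s .$$
The numbers $\zeta_{s-1}-\zeta_s$ sum to $D/\sqrt K$, and their absolute values sum to at most $3D\sqrt K$. Pairing block $j$ with $y^{(j)}$ and using (9) gives
$$F(\hat x)\ge\frac12\Big(\frac{\eta D}{\sqrt K}-\frac\eta{6K}\cdot3D\sqrt K\Big)=\frac{\eta D}{4\sqrt K}\ge\frac{D\mathcal R_N^0}{16K^{3/2}}.\qquad∎$$

### Proof of Lemma 5

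Take a sequence $e_1,\dots,e_N$ as in Definition 2. Put $\bar e_t=\mathbb E_{t-1}e_t$ and $q=1/(N+1)$. Replace step $t$ by $N$ substeps, with independent coins of success probability $q$. Output $-q\bar e_t$ at each substep before the first success, $(1-q)e_t$ at the first success, and $0$ afterwards. Reveal step $t$ of the original process at the first success, or after the last substep if there is none.

The outputs are martingale differences. The sum of their outer products is at most
$$\sum_te_te_t^T+\frac1N\sum_t\bar e_t\bar e_t^T .$$
Each $\bar e_t\bar e_t^T\preceq\mathbb E_{t-1}e_te_t^T$ lies in $\mathcal C$, so this matrix lies in $2\mathcal C$. The outputs divided by $\sqrt2$ are therefore allowed in $\mathcal R_{N^2}^0$.

Averaged over the coins, the outputs sum to
$$(1-q)\big(1-(1-q)^N\big)\sum_t(e_t-\bar e_t).$$
The scalar factor is at least $1/4$. Jensen's inequality gives $\mathcal R_{N^2}^0\ge\mathcal R_N/(4\sqrt2)\ge\mathcal R_N/6$. ∎

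### Proof of Lemma 6

Put $d=N+2$ and $\kappa=1/(10\sqrt d)$, and fix a unit vector $b\in\mathbb R^d$.

**A hard linear system.** For an orthogonal matrix $O$, let $H=(I-O)/2$. Consider an algorithm that makes $N$ products with $O$ or $O^T$ and returns $\hat x$. Append $O\hat x$ to its transcript, and condition on its random seed.

If $O$ is Haar distributed, the transcript fixes $O$ on a subspace of dimension at most $d-1$. Composing $O$ with a reflection that fixes this subspace preserves the conditional law and reverses the determinant. Hence the transcript has the same law on both components of the orthogonal group.

Let $O'$ be uniform on the component $\det(-O')=-1$. Every such matrix has eigenvalue $1$. Choose a unit vector $w$ uniformly from its fixed space. By conjugation invariance, $w$ is uniform on the sphere. Thus $|\langle w,b\rangle|\ge\kappa$ with probability at least $1-\kappa\sqrt d=0.9$.

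For $O=O'$ we have $w^TH=0$. Therefore, with probability at least $0.9$,
$$
\|H\hat x-\kappa Db\|\ge\kappa^2D=\frac D{100d}. \tag{10}
$$
This event is determined by the transcript and the seed. It has the same probability for $O=(I-2bb^T)O'$, which is uniform on the other component.

For this second matrix, $Hw=\langle w,b\rangle b$. So $x^*=\kappa Dw/\langle w,b\rangle$ solves $Hx=\kappa Db$. With probability at least $0.8$, both (10) and $\|x^*\|\le D$ hold.

**Embedding in the block norm.** Assume $\mathcal G_N>0$. Take an admissible $A_0\in\mathbb R^{p\times d}$ with $\mathbb E\|A_0\xi\|_E=\mathcal G_N$. Let $O_1,\dots,O_M$ be independent Haar matrices.

For a unit vector $r$, the variable $\|A_0O_jr\|_E$ has mean $\mu=\mathcal G_N/\mathbb E\|\xi\|\ge\mathcal G_N/\sqrt d$. It is bounded by, and Lipschitz in $r$ with constant,
$$\max_{y\in Y}\|A_0^Ty\|\le\sqrt{\pi/2}\,\mathcal G_N\le2\sqrt d\,\mu .$$
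By Chernoff's bound, its average over $j$ is below $\mu/2$ with probability at most $e^{-M/(16\sqrt d)}$. The sphere has a $1/(8\sqrt d)$-net with at most $(1+16\sqrt d)^d\le e^{2d^{3/2}}$ points. Since $M\ge48d^2$, we can fix the $O_j$ so that
$$\frac1M\sum_j\|A_0O_jr\|_E\ge\frac\mu4\|r\|\quad\text{for all }r.$$

Set $A_j=A_0O_jH$ and $b_j=\kappa DA_0O_jb$. These blocks are admissible because $\|H\|_2\le1$. Each product with $A$ or $A^T$ can be simulated by one product with $O$ or $O^T$. With probability at least $0.8$, the optimal value is $0$ and $F(\hat x)\ge D\mathcal G_N/(400d^{3/2})$. By averaging, the same probability bound holds for some fixed $O$. ∎

### Proof of Lemma 7

Restrict to the range of $\Sigma$ and change coordinates, so that $\Sigma=I$ in dimension at most $p$. Put
$$d_t=e_t-\mathbb E_{t-1}e_t,\qquad Z=\sum_td_t,\qquad V_t=\sum_{s\le t}\mathbb E_{s-1}e_se_s^T .$$
Since $e^{-x}\le1-x/2$ on $[0,1]$, (F1) gives $\mathbb E\operatorname{tr}\exp(V_N/2-\sum_te_te_t^T)\le p$. As $\sum_te_te_t^T\preceq I$, Markov's inequality gives
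$$\Pr(\|V_N\|_2>K)\le1/p,\qquad K=2+4\log p .$$

The matrices $V_t$ are predictable and increasing. Hence $d_t'=d_t\mathbf 1\{\|V_t\|_2\le K\}$ are martingale differences. For every $a$,
$$\sum_t\langle a,d_t'\rangle^2\le(2+2K)\|a\|^2,\qquad\sum_t\mathbb E_{t-1}\langle a,d_t'\rangle^2\le K\|a\|^2 .$$
For all real $x$ we have $e^{x-x^2/2}\le1+x+x^2/2$. With $x_t=\langle a,d_t'\rangle$, this gives the standard supermartingale bound
$$\mathbb E\exp\sum_t\Big(x_t-\frac{x_t^2}2-\frac{\mathbb E_{t-1}x_t^2}2\Big)\le1 .$$
So $Z'=\sum_td_t'$ satisfies $\mathbb Ee^{\langle a,Z'\rangle}\le e^{2K\|a\|^2}$. By (F2), $\mathbb E\|Z'\|_E\le C\sqrt K\,\mathbb E\|\xi\|_E$.

Finally, $Z=Z'$ outside an event of probability at most $1/p$, and $\mathbb E\|Z\|^2\le p$. By the Cauchy–Schwarz inequality, that event contributes to $\mathbb E\|Z\|_E$ at most
$$\max_{\|u\|=1}\|u\|_E\le\sqrt{\pi/2}\ \mathbb E\|\xi\|_E .\qquad∎$$

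### Proof of the entries of Table 1

For the Euclidean norm,
$$\mathbb E\Big\|\sum_t(e_t-\mathbb E_{t-1}e_t)\Big\|^2\le\mathbb E\operatorname{tr}\sum_te_te_t^T .$$
The trace is at most $\min\{N,p\}$ in the first row and at most $1$ in the second. Randomly signed orthonormal vectors attain these values.

In the fourth row, the $e_t$ are symmetric matrices with $\sum_te_t^2\preceq I$. This defines a class, because $\sum_te_t^2$ is a positive linear image of the sum of the outer products, with the same trace. Let $Z=\sum_t(e_t-\mathbb E_{t-1}e_t)$. Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$, (F1) gives
$$\mathbb E\operatorname{tr}\exp\Big(\pm\frac Z2-\frac14\sum_te_t^2\Big)\le q .$$
Hence $\mathbb E\exp(\|Z\|_2/2-1/4)\le2q$, and $\mathcal R\le2\log(2q)+1/2$. The third row is the diagonal case.

For the lower bound in both rows, start with $2^k$ live coordinates, where $k=\lfloor\log_2p\rfloor$, or $\lfloor\log_2q\rfloor$ in the fourth row. At each step remove a uniformly random half of the live coordinates, and let $e_t$ be minus the indicator of the removed set. Each coordinate is used at most once, so the sequence is allowed. The last live coordinate of $Z$ equals $k/2$. A single randomly signed coordinate vector also gives $\mathcal R\ge1$. ∎

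### Proof of Proposition 1

Take a binary tree of depth $k$. Assign to its non-root nodes unit vectors $z_v$ with $|\langle z_v,z_{v'}\rangle|\le k^{-2}$ for $v\ne v'$. By Hoeffding's inequality and a union bound, normalized random sign vectors achieve this in dimension $O(k^5)$.

For a root-to-leaf path $\omega$, let $y_\omega=\sum_{v\in\omega}z_v$. Then
$$\big|\langle y_\omega,z_v\rangle-\mathbf 1\{v\in\omega\}\big|\le1/k .$$
Work in the span of the $y_\omega$ and project each $z_v$ onto it, which preserves these inner products. Define
$$\|\theta\|_E=\max_\omega|\langle y_\omega,\theta\rangle|,\qquad\mathcal C=\{S\succeq0:\ y_\omega^TSy_\omega\le4\ \text{ for all }\omega\}.$$
For admissible $A$, the norm $\|A\xi\|_E$ is the largest absolute value of $2^k$ centered Gaussians of variance at most $4$. So $\mathcal G=O(\sqrt k)$.

Now follow a uniformly random path $\omega=(v_1,\dots,v_k)$. Let $v_t'$ be the sibling of $v_t$, and put $e_t=-z_{v_t'}$. Any path $\omega'$ contains at most one of these siblings. Hence
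$$\sum_t\langle y_{\omega'},e_t\rangle^2\le(1+k^{-1/2})^2\le4,$$
and the sequence is allowed. Moreover, $e_t-\mathbb E_{t-1}e_t=(z_{v_t}-z_{v_t'})/2$. Pairing the sum with $y_\omega$ gives $\mathcal R\ge k/2-1\ge k/4$. Theorems 2 and 3 give the stated ratio. ∎
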